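# Dimension-Free Quadratic Growth and Fast Convergence of Proximal Methods under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal methods often converge linearly on regularized regression problems whose Hessian is singular. Existing explanations need enough samples to recover the signal, apply to special regularizers, or leave the rate in terms of an unknown error-bound constant. We determine this constant for least squares with a Gaussian design and Gaussian noise. For every convex regularizer, signal and covariance, and every sample size $n\gtrsim\log d$, the objective grows quadratically around its minimizer with high probability. The modulus is an explicit function of two ratios: training error to test error, and noise variance to test error. It involves neither the dimension nor the structure of the regularizer, and both branches of the formula are attained. For any norm at the usual level of regularization and a bounded signal-to-noise ratio, the modulus is bounded below by a constant, even when the signal has no low-dimensional structure. For well-conditioned covariances, Proximal Gradient then needs $O((1+d/n)\log(1/\xi))$ iterations to reach accuracy $\xi$, and coordinate descent solves the Lasso in $O(\log(1/\xi))$ passes over the data.

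## 1 Introduction

When the number of parameters $d$ exceeds the number of samples $n$, a least-squares loss is flat on a subspace of dimension at least $d-n$. General convex theory then promises only sublinear convergence, yet proximal methods are fast in practice. Yen, Hsieh, Ravikumar and Dhillon [1] sought an explanation that applies to the unmodified algorithms, needs no large sample, and bounds the error after finitely many iterations. Under their Constant Nullspace Strong Convexity (CNSC) condition, they proved global linear convergence for the $\ell_1$ and group norms. Their rate depends on a Hoffman constant and on the smallest slack of an inactive group, and neither quantity is estimated.

Other approaches leave similar gaps. Analyses based on restricted curvature at the true parameter give dimension-free rates, but they need enough samples to recover a structured signal, and they stop at a statistical tolerance [2, 3]. Error bounds give convergence to the exact optimum [4, 5]. They hold generically for semi-algebraic problems [6], with unspecified constants, and can fail for the nuclear norm [7]. Explicit Hoffman-type estimates are available for polyhedral regularizers [8]. The results closest to ours are the stability estimates for the Lasso with Gaussian designs and $n$ proportional to $d$ [9, 10]. Their proofs count nearly active coordinates, and so rely on the form of the $\ell_1$ norm.

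We show that, for Gaussian designs, curvature at the *estimator* requires no structure at all. Let $\bar x$ be the estimator for an arbitrary convex regularizer, and put

$$\theta=\Big(1-\sqrt{\frac{\text{training error}}{\text{test error}}}\Big)_+,\qquad \nu=\frac{\text{noise variance}}{\text{test error}}.$$

Up to a vanishing error, the objective grows quadratically around $\bar x$, in the prediction norm, with modulus at least

$$(1-\sqrt\theta)^2\ \ \text{ if }\nu\ge1-\sqrt\theta,\qquad\qquad \nu\Big(1-\frac{\theta}{1-\nu}\Big)\ \ \text{ otherwise}.$$

The first expression is the modulus of ordinary least squares with $\theta n$ covariates. Thus the modulus can be small only if the estimator nearly interpolates, or if its test error is far above the noise level. The result covers the nuclear norm, total variation, semidefinite constraints and regularizers that are not semi-algebraic. It does not cover non-Gaussian designs, or the non-quadratic losses allowed in [1].

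The difficulty is that growth must hold at arbitrarily small scales around a data-dependent point, while a direct Gaussian comparison of objective values has a polynomially small additive error. We therefore condition on the estimator by the Kac–Rice formula, and apply Gordon's inequality afterwards. This combination follows Celentano, Fan and Mei [11]. Kac–Rice formulas for empirical risks appear in [12, 13]. We add two ingredients. One is a pointwise Gaussian bound, with a polynomial prefactor, on the density of the debiased estimator. The other bounds the nearly flat directions of an arbitrary convex function at all scales at once. It applies the maximal ergodic inequality along the Gaussian rotation of Maurey and Pisier [14], together with an exponential analogue of the second-order Stein estimates of [15].

Section 2 gives the setting and the tools we quote. Section 3 proves the growth bound, Section 4 derives convergence rates, and Section 5 shows that the bound is tight. The new lemmas are proved in the appendix.

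## 2 Preliminaries

We consider

$$\min_{x\in\mathbb R^d}\ F(x)=h(x)+\frac1{2n}\|y-Ax\|^2, \tag{1}$$

where $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed, convex and non-random. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|u\|_\Sigma^2=u^T\Sigma u$, $N=n+d$, and $\mathrm{prox}_h(v)=\arg\min_x h(x)+\frac12\|x-v\|^2$. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.1 The Growth Modulus

**Assumption 1** (Gaussian Design). *The rows of $A$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. The noise $y-Ax_*$ is $\mathcal N(0,\sigma^2I)$ and independent of $A$, where $\sigma>0$ and $x_*\in\mathbb R^d$ is arbitrary.*

This assumption is in force throughout. The training and test errors of a point $x$ are

$$\hat R(x)=\tfrac1n\|y-Ax\|^2,\qquad R(x)=\sigma^2+\|x-x_*\|_\Sigma^2 .$$

**Definition 1** (Growth Modulus). *At a point $x$, let $\delta=(\hat R(x)/R(x))^{1/2}$, $\nu=\sigma^2/R(x)$ and $\theta=(1-\delta)_+$. Define*

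$$\mu(\delta,\nu)=\sup_{0<\kappa<\nu}\ \kappa\Big(1-\frac{\theta}{1-\kappa}\Big). \tag{2}$$

The supremum is approached as $\kappa\to\min\{\nu,1-\sqrt\theta\}$, which gives the formula in the introduction. The function $\mu$ is continuous and nondecreasing in each argument. Moreover,

$$\mu\le\min\{\delta,\nu\},\qquad\text{and}\qquad \mu\ge\tfrac\delta2\min\{\nu,\tfrac\delta2\}\ \text{ when }\delta\le1. \tag{3}$$

### 2.2 Proximal Methods

The Proximal Gradient method (Prox-GD), with $M\ge\|A\|^2/n$, is

$$x_{t+1}=\mathrm{prox}_{h/M}\Big(x_t+\frac{A^T(y-Ax_t)}{nM}\Big).$$

For separable $h$, randomized coordinate descent minimizes $F$ over one uniformly chosen coordinate at each step. Neither method increases $F$. The next lemma is standard [16, 17].

**Lemma 1** (Descent). *For any minimizer $\bar x$, Prox-GD satisfies*

$$F(x_{t+1})-F(\bar x)\le\tfrac M2\big(\|x_t-\bar x\|^2-\|x_{t+1}-\bar x\|^2\big). \tag{4}$$

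*Both methods satisfy*

$$\mathbb E[F(x_{t+1})\mid x_t]\le(1-p)F(x_t)+p\min_z\Big\{F(z)+\tfrac L2\|z-x_t\|^2\Big\}. \tag{5}$$

*For Prox-GD, $p=1$ and $L=M$. For coordinate descent, $p=1/d$ and $L\ge\max_j\|A_{:,j}\|^2/n$.*

### 2.3 Probabilistic Tools

**Lemma 2** (Gordon's Inequalities [18, 19]). *Let $G\in\mathbb R^{k\times d}$, $g_0\in\mathbb R^k$ and $g\in\mathbb R^d$ have independent $\mathcal N(0,1/n)$ entries.*

1. *For compact $T\subset\mathbb R^d$ and continuous $\psi$,*
$$\mathbb P\big(\exists w\in T:\|Gw\|<\psi(w)\big)\le2\,\mathbb P\big(\exists w\in T:\|g_0\|\|w\|-\langle g,w\rangle\le\psi(w)\big).$$
2. *If $T$ lies on the unit sphere, then with probability at least $1-e^{-ns^2/2}$,*
$$\inf_{w\in T}\|Gw\|\ge\sqrt{(k-1)/n}-\mathbb E\sup_{w\in T}\langle g,w\rangle-s.$$

**Lemma 3** (Maximal Ergodic Inequality [20]). *If $(T_t)$ is a measure-preserving flow on a probability space, $Y\ge0$ and $a>0$, then*

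$$\mathbb P\Big(\sup_{s>0}\frac1s\int_0^sY\circ T_t\,dt>a\Big)\le\frac{\mathbb EY}{a}.$$

## 3 Quadratic Growth at the Estimator

The substitution $x=x_*+\sigma\Sigma^{-1/2}x'$, followed by division of $F$ by $\sigma^2$, preserves the form of (1) and the ratios $\delta,\nu$. In the lemmas and proofs of this section we therefore take $\Sigma=I$, $x_*=0$ and $\sigma=1$. At a point $x$, put

$$\tau^2=R(x)=1+\|x\|^2,\qquad S=I-\frac{xx^T}{\tau^2},\qquad \rho=\frac{A^T(y-Ax)}n,\qquad W=\frac{A^TA}n .$$

Let $\gamma_\tau$ be the density of $\mathcal N(0,\tau^2I_d/n)$. Our first lemma bounds the density of the debiased estimator $v=\bar x+\rho/\delta$. It also shows that, given the estimator, the rest of the design can be treated as a fresh Gaussian matrix.

**Lemma 4** (Law of the Estimator). *Let $h_0:\mathbb R^d\to\mathbb R$ be $C^2$ and strongly convex, and let $\mathcal E$ be a Borel set of quadruples $(x,\delta,\rho,W)$. For almost every $\zeta\in\mathbb R^d$, the following holds with $h=h_0-\langle\zeta,\cdot\rangle$. The probability that the quadruple at the minimizer of (1) lies in $\mathcal E$ is at most*

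$$Cn^2\int_0^\infty\!\!\int_{\mathbb R^d}\tau\Big(1+\frac{\|\rho\|^2}{\delta^3\tau^2}\Big)\exp\Big(-\frac{n(\langle v,x\rangle-(1-\delta)\tau^2)^2}{2\tau^2}\Big)\sqrt{P_{\mathcal E}}\ \gamma_\tau(v)\,dv\,d\delta. \tag{6}$$

*In the integrand, $x=\mathrm{prox}_{h/\delta}(v)$ and $\rho=\nabla h(x)=\delta(v-x)$. The quantity $P_{\mathcal E}$ is the probability that $(x,\delta,\rho,W)\in\mathcal E$ when*

$$W=\frac{\rho\rho^T}{\delta^2\tau^2}+S^{1/2}G^TGS^{1/2} \tag{7}$$

*and $G\in\mathbb R^{(n-1)\times d}$ has independent $\mathcal N(0,1/n)$ entries.*

The next lemma concerns a Gaussian input to a proximal map. It says that the directions in which $h$ is nearly flat behave like a subspace of dimension about $n\langle v,x\rangle$. One exceptional event serves for all scales.

**Lemma 5** (Flat Directions). *Let $h$ be proper, closed and convex, and let $0<\eta\le1/12$ with $n\eta^3\ge1$. Let $v,g$ be independent $\mathcal N(0,I_d/n)$ vectors, and set $x=\mathrm{prox}_h(v)$,*

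$$Q(u)=\|u\|^2+2\big[h(x+u)-h(x)-\langle v-x,u\rangle\big],\qquad \Delta(u)=\big|\|x+u\|-\|x\|\big| .$$

*The following holds outside an event of probability at most $CNe^{-n\eta^3}$. If $\|x\|\le1$ and $\langle v,x\rangle\le2$, then*

$$\langle g,u\rangle_+^2\le\vartheta\big(Q(u)-\Delta(u)^2\big)+C\eta\,Q(u) \tag{8}$$

*for all $\vartheta\in[0,2]$ and all $u$ with $Q(u)\le\eta^2$ and $\langle v,x+u\rangle\le\vartheta$.*

The formula for $\mu$ comes from a scalar inequality.

**Lemma 6.** *Let $\delta>0$, $0<\nu\le1$, $0\le\Delta\le t$ and $D\ge0$. Define $a,b\ge0$ by*

$$a^2=t^2-(1-\nu)\Delta^2,\qquad b^2=(1-\delta)_+\,(t^2-\Delta^2+2D/\delta).$$

*Then $(a-b)_+^2+2D\ge\mu(\delta,\nu)\,t^2$.*

We now state the main result, in the original coordinates.

**Theorem 1** (Dimension-Free Quadratic Growth). *Let $h$ be any proper closed convex function and let $\epsilon\in(0,1)$. With probability at least $1-C(n+d)^Ce^{-c\epsilon^6n}$, every minimizer $\bar x$ of (1) satisfies*

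$$F(x)-F(\bar x)\ \ge\ \frac{\mu(\delta,\nu)-\epsilon}{2}\,\|x-\bar x\|_\Sigma\,\min\Big\{\|x-\bar x\|_\Sigma,\ c\epsilon^2\sqrt{R(\bar x)}\Big\} \tag{9}$$

*for all $x\in\mathbb R^d$, where $\delta$ and $\nu$ are evaluated at $\bar x$.*

*Proof.* Normalize as above, and put $\eta=c_1\epsilon^2$ for a small absolute constant $c_1$. We may assume that $n\eta^3$ exceeds a large constant, since otherwise the claim is empty. By convexity, it suffices to prove (9) for $\|x-\bar x\|\le\eta\tau/2$.

**Step 1: the failure event.** Suppose first that $h$ is $C^2$ and strongly convex. Write $D(u)=h(x+u)-h(x)-\langle\nabla h(x),u\rangle$. At $x=\bar x$, optimality gives

$$2\big(F(x+u)-F(x)\big)=2D(u)+u^TWu .$$

By (3), inequality (9) is trivial if $\delta<\eta$ or $\nu<\eta$. Outside an event of probability $e^{-2N}$, the matrix $[y\ A]$ has norm at most $4\sqrt N$. It therefore suffices to bound the probability of the set $\mathcal E$ defined by

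$$\eta\le\delta\le4\sqrt N,\qquad\tau^2\le1/\eta,\qquad\|\rho\|\le4\sqrt N\,\delta\tau, \tag{10}$$

and by the existence of a vector $u$ with

$$\|u\|\le\eta\tau/2,\qquad 2D(u)+u^TWu<(\mu-\epsilon)\|u\|^2. \tag{11}$$

Adding a linear function to $h$ changes neither $D$ nor $\mathcal E$. After almost any such addition, we may thus use (6).

**Step 2: the conditional probability.** Fix $\delta$ and $v$ satisfying (10), and suppose that

$$|\langle v,x\rangle-(1-\delta)\tau^2|\le\eta\tau^2. \tag{12}$$

Let $U$ be the set of vectors $u$ with

$$\|u\|\le\eta\tau/2,\qquad|\langle\rho,u\rangle|\le\delta\tau\|u\|,\qquad\psi(u)^2:=(\mu-\epsilon)\|u\|^2-2D(u)>0,$$

and take $\psi>0$ on $U$. By (7) and $\mu\le1$, any $u$ satisfying (11) lies in $U$ and has $\|GS^{1/2}u\|<\psi(u)$. The set $U$ is an increasing union of compact sets, so Lemma 2 gives

$$P_{\mathcal E}\le2\,\mathbb P\big(\exists u\in U:\ \|g_0\|\|S^{1/2}u\|-\langle g,S^{1/2}u\rangle\le\psi(u)\big). \tag{13}$$

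Let $\tau_j=(1+1/N)^j$, and choose $j\ge0$ with $\tau_{j-1}<\tau\le\tau_j$. We apply Lemma 5 to the function $h(\tau_j\,\cdot)/(\delta\tau_j^2)$, whose proximal map sends $v/\tau_j$ to $x/\tau_j$. Let $q_{\delta,j}(v)$ be the probability, over $g$, that $(v/\tau_j,g)$ lies in its exceptional event. Then

$$\int q_{\delta,j}(v)\gamma_{\tau_j}(v)\,dv\le CNe^{-n\eta^3}. \tag{14}$$

We check the hypotheses of that lemma. We have $\|x\|\le\tau_j$, and (12) gives $\langle v,x\rangle\le(\theta+\eta)\tau_j^2$. For $u\in U$, the bound $\mu\le\delta$ gives

$$\|u\|^2+2D(u)/\delta\le2\|u\|^2\le\eta^2\tau_j^2 .$$

Also $\langle v,u\rangle=\langle x,u\rangle+\langle\rho,u\rangle/\delta\le2\tau\|u\|\le\eta\tau_j^2$. So (8) applies with $\vartheta=\theta+2\eta$.

Define $a,b$ as in Lemma 6, with $t=\|u\|$, $D=D(u)$ and $\Delta=|\|x+u\|-\|x\||$. Outside the exceptional event, (8) yields

$$\langle g,u\rangle\le b+C\sqrt\eta\,\|u\|\qquad\text{for all }u\in U.$$

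Expanding $\|x+u\|^2-\|x\|^2$ gives $|\langle x,u\rangle|\le\Delta\|x\|+\|u\|^2$. Since $\|x\|^2/\tau^2=1-\nu$, it follows that $\|S^{1/2}u\|^2\ge a^2-3\eta\|u\|^2$.

Next, $S^{1/2}=I-(1-1/\tau)\hat x\hat x^T$ for a unit vector $\hat x$ parallel to $x$. With probability at least $1-Ce^{-c\eta^2n}$, we have $|\langle g,\hat x\rangle|\le\eta$ and $\|g_0\|\ge1-\eta$. On all these events,

$$\|g_0\|\|S^{1/2}u\|-\langle g,S^{1/2}u\rangle\ge a-b-C\sqrt\eta\,\|u\|\qquad\text{for all }u\in U. \tag{15}$$

Lemma 6 gives $(a-b)_+^2\ge\psi(u)^2+\epsilon\|u\|^2$. The right side is at most $\|u\|^2$, so $a-b\ge\psi(u)+\epsilon\|u\|/2$. For $c_1$ small enough, (15) therefore excludes the event in (13). We conclude that

$$P_{\mathcal E}\le2q_{\delta,j}(v)+Ce^{-c\eta^2n}. \tag{16}$$

**Step 3: integration.** The integrand of (6) vanishes unless (10) holds, and then its polynomial factor is at most $CN^C$. At most $CN^2$ indices $j$ occur. On the cell of index $j$,

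$$\gamma_\tau(v)\le(\tau_j/\tau)^d\gamma_{\tau_j}(v)\le e\,\gamma_{\tau_j}(v).$$

Where (12) fails, the exponential factor in (6) is at most $e^{-n\eta^2/2}$. Where it holds, we use (16). By (14) and Jensen's inequality, (6) is at most $CN^Ce^{-c\eta^3n}$. This proves the theorem for almost every linear perturbation of a $C^2$ strongly convex function.

**Step 4: general regularizers.** Suppose the theorem holds for a sequence $h_k$, with objectives $F_k$ and minimizers $\bar x_k$. By Fatou's lemma, with the stated probability (9) holds for infinitely many $k$. It passes to the limit whenever $F_k\to F$ pointwise, $\bar x_k\to\bar x$ and $F_k(\bar x_k)\to F(\bar x)$. We use this twice.

First let $h=\tilde h+\frac\alpha2\|\cdot\|^2$, with $\alpha>0$ and $\tilde h$ proper, closed and convex. Replace $\tilde h$ by its Moreau envelope $\min_w\tilde h(w)+\frac k2\|\cdot-w\|^2$. Convolve the envelope with $\mathcal N(0,k^{-2}I)$, which changes it by at most $d/(2k)$. Then add a linear term, of slope at most $1/k$, allowed by Step 3. The envelopes increase to $\tilde h$, so $F_k\to F$ both pointwise and epigraphically. The $F_k$ are uniformly coercive, so their minimizers and minimum values converge as required.

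For arbitrary $h$, take $h_k=h+\|\cdot\|^2/(2k)$. Whenever $F$ has a minimizer, $\bar x_k$ converges to the minimizer $\bar x^\circ$ of least norm, and the minimum values converge. Thus (9) holds at $\bar x^\circ$. If $\mu>\epsilon$ there, then $\bar x^\circ$ is the only minimizer. Otherwise, note that all minimizers have the same residual, so $\delta$ and $\nu$ are largest at $\bar x^\circ$. Then $\mu\le\epsilon$ at every minimizer, and (9) is trivial. $\square$

The linear branch in (9) is necessary, since a norm-regularized objective grows only linearly along the nullspace of $A$. We have not optimized the powers of $\epsilon$.

## 4 Linear Convergence of Proximal Methods

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\Sigma$. Theorem 1 gives a finite-iteration bound for every regularizer.

**Theorem 2** (Linear Convergence of Prox-GD). *Suppose (9) holds with $\mu>\epsilon$, and let $M\ge\max\{\|A\|^2/n,\lambda_{\min}\}$. Put $q=(\mu-\epsilon)\lambda_{\min}/M$ and $r=c\epsilon^2\sqrt{R(\bar x)/\lambda_{\min}}$. From any $x_0$, Prox-GD satisfies $\|x_t-\bar x\|\le\xi$ as soon as*

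$$t\ \ge\ 2+\frac3q\Big(\frac{\|x_0-\bar x\|}{r}+\log_+\frac r\xi\Big).$$

*Proof.* Let $e_t=\|x_t-\bar x\|$. Inequalities (4) and (9) give

$$e_{t+1}^2+q\,e_{t+1}\min\{e_{t+1},r\}\le e_t^2,$$

where $q\le1$. If $e_{t+1}\ge r$, this implies $e_{t+1}\le e_t-qr/3$. If $e_{t+1}\le r$, it implies $e_{t+1}\le(1+q)^{-1/2}e_t\le\exp(-q/3)\,e_t$. Adding the lengths of the two phases gives the claim. $\square$

For a norm, the two ratios can be bounded before seeing the data. Let $h=\lambda\Omega$, where $\lambda>0$ and $\Omega$ is any norm, with dual norm $\Omega^*$. Define

$$\sigma_y^2=\sigma^2+\|x_*\|_\Sigma^2,\qquad\lambda_0=\frac{\sigma_y}{\sqrt n}\,\mathbb E\,\Omega^*(a),\qquad a\sim\mathcal N(0,\Sigma).$$

This is the usual scale of regularization. For $\Sigma=I$, it is about $\sigma_y\sqrt{2\log d/n}$ for the $\ell_1$ norm, and about $2\sigma_y\sqrt{k/n}$ for the nuclear norm on $k\times k$ matrices. The following lemma uses the uniform-convergence argument behind the optimistic rates of [21].

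**Lemma 7** (Ratios for Norms). *Let $\delta_0=\lambda/(4(\lambda+\lambda_0))$. With probability at least $1-Ce^{-cn}$, we have $\|y\|^2\le4n\sigma_y^2$, and every minimizer has $\delta\ge\delta_0$ and $\nu\ge\sigma^2\delta_0^2/(4\sigma_y^2)$.*

**Theorem 3** (Every Norm and Every Signal). *There is a number $K\ge1$, bounded by a fixed polynomial in $\lambda_0/\lambda$ and $\sigma_y/\sigma$, such that the following hold with probability at least $1-C(n+d)^Ce^{-n/K}$.*

*(a) The minimizer is unique, and $F(x)-F(\bar x)\ge\|x-\bar x\|_\Sigma^2/K$ whenever $F(x)\le F(0)$.*

*(b) Prox-GD with $x_0=0$ and $M=8(\lambda_{\max}+\operatorname{tr}\Sigma/n)$ satisfies, for all $t\ge0$,*

$$F(x_t)-F(\bar x)\le\Big(1-\frac{\lambda_{\min}}{2KM}\Big)^t\big(F(0)-F(\bar x)\big).$$

*(c) If $\Omega$ is the $\ell_1$ norm and $\Sigma_{jj}=1$ for all $j$, randomized coordinate descent with $x_0=0$ satisfies, for all $t\ge0$,*

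$$\mathbb E F(x_t)-F(\bar x)\le\Big(1-\frac{\lambda_{\min}}{4Kd}\Big)^t\big(F(0)-F(\bar x)\big),$$

*where the expectation is over the choice of coordinates.*

*Proof.* By Lemma 7 and (3), $\mu\ge\mu_0:=\sigma^2\delta_0^3/(8\sigma_y^2)$. Apply Theorem 1 with $\epsilon=\mu_0/2$. Writing $\Gamma=F(x)-F(\bar x)$ and $s=\|x-\bar x\|_\Sigma$, we obtain

$$\Gamma\ge\tfrac14\mu_0\,s\min\{s,c\mu_0^2\sigma\}.$$

Hence $s^2\le4\Gamma/\mu_0$ or $s^2\le C\Gamma^2/(\mu_0^6\sigma^2)$. When $F(x)\le F(0)$ we have $\Gamma\le2\sigma_y^2$. This proves (a) with $K=C\sigma_y^2/(\sigma^2\mu_0^6)$.

Outside an event of probability $(d+1)e^{-cn}$, standard Gaussian bounds give $\|A\|^2/n\le M$ and, in case (c), $\max_j\|A_{:,j}\|^2/n\le2$. In (5), take $z=x_t+\alpha(\bar x-x_t)$ with $\alpha=\lambda_{\min}/(KL)\le1$. By convexity and (a), each step multiplies the expected gap by at most $1-p\lambda_{\min}/(2KL)$. The choices $(p,L)=(1,M)$ and $(1/d,2)$ give (b) and (c). $\square$

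A coordinate update costs $O(n)$ operations. So for bounded $K$ and $1/\lambda_{\min}$, part (c) solves the Lasso in $O(nd\log(1/\xi))$ operations whenever $n\gtrsim\log d$. The signal $x_*$ need not be sparse or approximately sparse.

## 5 Tightness of the Growth Modulus

Ordinary least squares attains the first branch of $\mu$. The following family attains both branches. The change of branch occurs when an outlier leaves the spectrum of a rank-one perturbation of a Wishart matrix, as in [22].

**Theorem 4** (Tightness). *Fix $0<\nu_0\le\delta_0<1$ and $\epsilon,r>0$, and take $\Sigma=I$, $x_*=0$, $\sigma=1$. For every large $n$ there are $d$ and a convex $h$ such that, with probability at least $0.9$, problem (1) has a minimizer with $|\delta-\delta_0|\le\epsilon$ and $|\nu-\nu_0|\le\epsilon$, and some $x$ with $\|x-\bar x\|\le r$ satisfies*

$$F(x)-F(\bar x)<\tfrac12\big(\mu(\delta_0,\nu_0)+\epsilon\big)\|x-\bar x\|^2 .$$

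*Proof.* We may assume $\epsilon<1$. Put $\theta_0=1-\delta_0$, $k=\lfloor\theta_0n\rfloor$, $\beta=\sqrt{\delta_0-\nu_0}$ and $\omega=(1-\epsilon/2)\delta_0/\sqrt{\nu_0}$. Split $x=(x_1,x_2)\in\mathbb R^k\times\mathbb R^{d-k}$ and $A=[A_1\ A_2]$. For a fixed unit vector $e\in\mathbb R^k$, take

$$h(x)=\omega\beta\langle e,x_1\rangle+\omega\sqrt{d/n}\,\|x_2\| .$$

First fix $n$ and let $d\to\infty$, so that $A_2A_2^T/d\to I$. The minimizing $x_2$ tends to zero, and $\min_{x_2}F$ converges locally uniformly to a convex function $\Phi(x_1)$. Write $E(x_1)=\|y-A_1x_1\|/\sqrt n$. On the region $E>\omega$, the limiting training error is $\omega^2$, and

$$\Phi(x_1)=\omega\big(E(x_1)+\beta\langle e,x_1\rangle\big)-\omega^2/2 .$$

Now let $n\to\infty$, with all limits in probability, and put $W_1=A_1^TA_1/n$. Its smallest eigenvalue tends to $(1-\sqrt{\theta_0})^2$. Below this edge, the Marchenko–Pastur law [23] and rotation invariance give $e^T(W_1-z)^{-1}e\to m(z)$, together with derivatives in $z$. Here

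$$z=\frac1{1+\theta_0m}-\frac1m,\qquad0<m<\frac1{\sqrt{\theta_0}-\theta_0}. \tag{17}$$

In particular, $m(0)=1/\delta_0$ and $m'(0)=1/\delta_0^3$. The least-squares solution $x_{\rm ls}$ for $A_1$ has $E(x_{\rm ls})^2\to\delta_0$ and $1+\|x_{\rm ls}\|^2\to1/\delta_0$. Conditioning on $A_1$ also gives $\langle x_{\rm ls},W_1^{-1}e\rangle\to0$.

The minimizer of $E+\beta\langle e,\cdot\rangle$ is $\bar x_1=x_{\rm ls}-\beta\bar EW_1^{-1}e$, where $\bar E=E(\bar x_1)$. It satisfies

$$\bar E^2=\frac{E(x_{\rm ls})^2}{1-\beta^2e^TW_1^{-1}e}\to\frac{\delta_0^2}{\nu_0},\qquad1+\|\bar x_1\|^2\to\frac1{\delta_0}+\frac{\delta_0-\nu_0}{\nu_0\delta_0}=\frac1{\nu_0}.$$

Thus $\bar E>\omega$ with probability tending to one, and then $\bar x_1$ is the unique minimizer of $\Phi$. Its ratios tend to $((1-\epsilon/2)\delta_0,\nu_0)$, and

$$\nabla^2\Phi(\bar x_1)=\frac\omega{\bar E}\big(W_1-\beta^2ee^T\big).$$

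If $\nu_0\ge1-\sqrt{\theta_0}$, the smallest eigenvalue of this Hessian is at most that of $W_1$, which tends to $\mu(\delta_0,\nu_0)$. Otherwise $1/\beta^2$ lies in the range of $m$ in (17). Then $W_1-\beta^2ee^T$ has an eigenvalue tending to the root of $\beta^2m(z)=1$, namely

$$z=\frac{\nu_0(\delta_0-\nu_0)}{1-\nu_0}=\mu(\delta_0,\nu_0).$$

In both cases, a short step along the bottom eigenvector gives the required strict inequality for $\Phi$. It persists for $F$ when $d$ is large enough. $\square$

## References

[1] I. E. H. Yen, C.-J. Hsieh, P. Ravikumar, I. Dhillon. Constant nullspace strong convexity and fast convergence of proximal methods under high-dimensional settings. NIPS, 2014.

[2] A. Agarwal, S. Negahban, M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. Ann. Statist., 2012.

[3] S. Oymak, B. Recht, M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. IEEE Trans. Inf. Theory, 2018.

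[4] Z.-Q. Luo, P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res., 1993.

[5] D. Drusvyatskiy, A. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. Math. Oper. Res., 2018.

[6] D. Drusvyatskiy, A. Ioffe, A. Lewis. Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim., 2016.

[7] Z. Zhou, A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. Math. Program., 2017.

[8] F. Chaudhry, A. Monod, K. Yano. Explicit bounds on Hoffman constants for sparse polyhedral regularizers. arXiv:2610.15241, 2026.

[9] L. Miolane, A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. Ann. Statist., 2021.

[10] M. Celentano, A. Montanari, Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. Ann. Statist., 2023.

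[11] M. Celentano, Z. Fan, S. Mei. Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. Ann. Statist., 2023.

[12] A. Maillard, G. Ben Arous, G. Biroli. Landscape complexity for the empirical risk of generalized linear models. MSML, 2020.

[13] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint, 2025.

[14] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

[15] P. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist., 2021.

[16] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci., 2009.

[17] P. Richtárik, M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. Math. Program., 2014.

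[18] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Lecture Notes in Math. 1317, 1988.

[19] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.

[20] U. Krengel. *Ergodic Theorems*. de Gruyter, 1985.

[21] L. Zhou, F. Koehler, D. Sutherland, N. Srebro. Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. ACM/IMS J. Data Sci., 2024.

[22] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Adv. Math., 2011.

[23] Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

# Appendix

## A Proof of Lemma 4

**Conditional laws.** Fix a non-random $x$ and put $r=y-Ax\sim\mathcal N(0,\tau^2I_n)$. By Stirling's formula, the density of $\delta=\|r\|/(\tau\sqrt n)$ satisfies

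$$\chi(\delta)\le C\sqrt n\,\delta^{n-1}e^{n(1-\delta^2)/2}. \tag{18}$$

Given $r$, the rows of $A$ are independent with laws $\mathcal N(-r_ix/\tau^2,S)$. Hence $\rho\sim\mathcal N(-\delta^2x,\delta^2\tau^2S/n)$. Since $\det S=\tau^{-2}$ and $S^{-1}=I+xx^T$, its density is

$$f_{x,\delta}(\rho)=\tau\Big(\frac n{2\pi\delta^2\tau^2}\Big)^{d/2}\exp\Big(-n\,\frac{\|\rho+\delta^2x\|^2+\langle x,\rho+\delta^2x\rangle^2}{2\delta^2\tau^2}\Big). \tag{19}$$

Rotate $\mathbb R^n$ so that $r$ points along the first axis. The first row of $A$ becomes $\sqrt n\rho/(\delta\tau)$. The other rows are independent $\mathcal N(0,S)$ vectors, independent of the first. So (7) is the conditional law of $W$ given $(\delta,\rho)$.

**The Kac–Rice identity.** Let $F_0$ be the objective with regularizer $h_0$, and put $H=\nabla^2h_0(x)$. The map $\nabla F_0$ is a diffeomorphism of $\mathbb R^d$ with Jacobian $\det(H+W)$. Its inverse sends $\zeta$ to the minimizer for $h_0-\langle\zeta,\cdot\rangle$. Let $P(\zeta)$ be the probability to be bounded. For every Borel function $\phi\ge0$, a change of variables gives

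$$\int\phi(\zeta)P(\zeta)\,d\zeta=\int\mathbb E\big[\phi(\nabla h_0(x)-\rho)\,\mathbf 1_{\mathcal E}\det(H+W)\big]dx .$$

Condition on $(\delta,\rho)$ and substitute $\zeta=\nabla h_0(x)-\rho$. Since $\phi$ is arbitrary, for almost every $\zeta$,

$$P(\zeta)=\iint\chi(\delta)f_{x,\delta}(\rho)\,\mathbb E_G\big[\mathbf 1_{\mathcal E}\det(H+W)\big]\,dx\,d\delta,\qquad\rho=\nabla h(x). \tag{20}$$

By Cauchy–Schwarz, the inner expectation is at most $\sqrt{P_{\mathcal E}}\,\|\det(H+W)\|_{L^2}$.

**The determinant.** Put $B=H+\rho\rho^T/(\delta\tau)^2$ and $V=S^{1/2}B^{-1}S^{1/2}$. Then $\det(H+W)=\det B\,\det(I+GVG^T)$. By rotation invariance we may take $V$ diagonal, and the Cauchy–Binet formula gives

$$\det(I+GVG^T)=\sum_{|\mathcal I|=|\mathcal J|}\det(G_{\mathcal I\mathcal J})^2\prod_{j\in\mathcal J}V_{jj}.$$

The squared determinant of a standard $k\times k$ Gaussian matrix is a product of independent $\chi_1^2,\dots,\chi_k^2$ variables. Its $L^2$ norm is $(k!(k+2)!/2)^{1/2}$, which is at most $n\,k!$ for $k\le n-1$. Let $e_k(V)$ be the elementary symmetric polynomials of the eigenvalues of $V$. Minkowski's inequality and the bound $1/j!\le e^{n\delta}(n\delta)^{-j}$ give

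$$\|\det(H+W)\|_{L^2}\le\det B\sum_{k\le n-1}\frac{n!\,e_k(V)}{(n-1-k)!\,n^k}\le n!\,e^{n\delta}(n\delta)^{1-n}\det(B+\delta S).$$

Using $S\preceq I$, the rank-one determinant formula and Stirling's formula, we obtain

$$\|\det(H+W)\|_{L^2}\le Cn^{3/2}e^{n(\delta-1)}\delta^{1-n}\Big(1+\frac{\|\rho\|^2}{\delta^3\tau^2}\Big)\,\delta^d\det(I+H/\delta). \tag{21}$$

**Completing the square.** Multiply (18), (19) and (21). The factors $\delta^{\pm(n-1)}$ and $\delta^{\pm d}$ cancel. Put $v=x+\rho/\delta$ and $s=1-\delta$, so that $\rho+\delta^2x=\delta(v-sx)$. The total exponent is $-n/(2\tau^2)$ times

$$\|v-sx\|^2+\langle x,v-sx\rangle^2+s^2\tau^2=\|v\|^2+\big(\langle v,x\rangle-s\tau^2\big)^2,$$

where the equality uses $\tau^2=1+\|x\|^2$. For fixed $\delta$, the map $x\mapsto v$ has Jacobian $\det(I+H/\delta)$ and inverse $\mathrm{prox}_{h/\delta}$. Changing variables in (20) gives (6). $\square$

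## B Proof of Lemma 5

We may assume that the domain of $h$ meets the unit ball. Let $\Psi(w)=h(w)+\frac12\|w\|^2$ for $\|w\|\le2$, and $\Psi(w)=+\infty$ otherwise. Let $\varphi$ be the convex conjugate of $\Psi$, and put $p=\nabla\varphi$. Then $\|p\|\le2$, and $p$ is firmly nonexpansive:

$$\|p(w)-p(w')\|^2\le\langle w-w',p(w)-p(w')\rangle. \tag{22}$$

If $\|x\|\le1$, then $p(v)=x$.

For $\beta\in\{0,1/N,\dots,1\}$, define

$$\varphi_\beta(w)=\varphi(\beta w)+(1-\beta)/\eta,\qquad p_\beta=\nabla\varphi_\beta,\qquad J_\beta=\nabla^2\varphi_\beta .$$

The Hessian $J_\beta$ exists almost everywhere, and $0\preceq J_\beta\preceq I$. Minimizing over $\beta$ will keep $\langle w,p_\beta(w)\rangle$ bounded independently of $d$.

**An exponential inequality.** Put $\alpha=\eta^2$ and $\alpha'=\alpha+2\alpha^2$, and define

$$Z_\beta(v,g)=\langle g,J_\beta(v)g\rangle-(1+2\alpha)\langle v,p_\beta(v)\rangle-\alpha\|p_\beta(v)\|^2 .$$

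For $\alpha\le1/8$ we have $(1-2\alpha t)^{-1/2}\le1+\alpha't$ on $[0,1]$, by convexity and a check at $t=1$. Therefore

$$\mathbb E_g\,e^{n\alpha\langle g,J_\beta g\rangle}=\det(I-2\alpha J_\beta)^{-1/2}\le\det(I+\alpha'J_\beta).$$

Since $\alpha'^2/2\le\alpha^2$, it follows that

$$\mathbb E\,e^{n\alpha Z_\beta}\le\mathbb E\Big[\det(I+\alpha'J_\beta)\,e^{-n\alpha'\langle v,p_\beta\rangle-n\alpha'^2\|p_\beta\|^2/2}\Big]=1. \tag{23}$$

The equality is the change of variables $v\mapsto v+\alpha'p_\beta(v)$, which is a bi-Lipschitz bijection.

Let $X_\beta(v,g)$ be the derivative of the 1-Lipschitz function $v\mapsto\|p(\beta v)\|$ in the direction $g$. Given $v$, it is a centered Gaussian with variance at most $1/n$. Set

$$Y=\sum_\beta\big[(Z_\beta-\eta)_++(|X_\beta|-\eta)_+\big].$$

Integrating the tails, with (23) and $n\eta^3\ge1$, gives $\mathbb EY/\eta\le CNe^{-n\eta^3}$.

**The good event.** The rotation

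$$v_s=v\cos s+g\sin s,\qquad g_s=g\cos s-v\sin s$$

preserves the law of $(v,g)$. Write $Y_s=Y(v_s,g_s)$. By Lemma 3 and Gaussian tail bounds, outside an event of probability $CNe^{-n\eta^3}$ we have

$$\int_0^sY_t\,dt\le\eta s\ \ \text{for all }s>0,\qquad\|v\|^2+\|g\|^2\le8N,\qquad|\langle g,p(v)\rangle|\le\eta,\qquad|\langle v,p(0)\rangle|\le1. \tag{24}$$

By Fubini's theorem, we may also assume that all the derivatives above exist at $v_s$ for almost every $s$. Fix such a pair $(v,g)$, with $\|x\|\le1$ and $\langle v,x\rangle\le2$. The rest of the proof is deterministic.

**An upper bound along the rotation.** Let $f(s)=\min_\beta\varphi_\beta(v_s)$. Suppose $\beta>0$ attains the minimum. Comparing with $\beta-1/N$, and using that $\nabla\varphi$ is 1-Lipschitz, gives

$$\langle v_s,p(\beta v_s)\rangle\le\frac1\eta+\frac{\|v_s\|^2}{2N}\le\frac1\eta+4 .$$

Hence every minimizing $\beta$, including $\beta=0$, has $\langle v_s,p_\beta(v_s)\rangle\le1/\eta+4$. For almost every $s$ and every such $\beta$,

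$$\frac{d^2}{ds^2}\varphi_\beta(v_s)=\langle g_s,J_\beta g_s\rangle-\langle v_s,p_\beta\rangle\le Y_s+\eta+2\eta^2(1/\eta+4)+4\eta^2\le Y_s+4\eta .$$

The function $f$ is a minimum of finitely many $C^{1,1}$ functions. It is therefore semiconcave, and the singular part of $f''$ is nonpositive. At almost every $s$, the remaining part equals the second derivative of a function attaining the minimum. Thus $f''\le Y_s+4\eta$ in the sense of distributions.

By convexity, $\varphi_\beta(v)\ge\varphi(v)+(1-\beta)(1/\eta-\langle v,x\rangle)$. So $\beta=1$ is the unique minimizer at $s=0$, which gives $f(0)=\varphi(v)$ and $f'(0)=\langle g,x\rangle$. Integrating twice and using (24),

$$f(s)\le\varphi(v)+s\langle g,x\rangle+3\eta s^2\qquad(s\ge0). \tag{25}$$

**A lower bound along the rotation.** Take $u\ne0$ and $\vartheta$ as in the lemma, and let $0<s\le1$. Let $\beta$ attain $f(s)$, and put $w=p(\beta v_s)$ and $z=\langle v_s,x+u\rangle$. Since $\Psi$ is 1-strongly convex,

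$$\varphi(\beta v_s)\ge\beta z-\Psi(x+u)+\tfrac12\|x+u-w\|^2 .$$

Since $\|x+u\|\le2$, we also have $\Psi(x+u)+\varphi(v)=\langle v,x+u\rangle+Q/2$. Combining these two facts with (25) gives

$$z+(1-\beta)(1/\eta-z)+\tfrac12\|x+u-w\|^2\le\langle v,x+u\rangle+\tfrac12Q+s\langle g,x\rangle+3\eta s^2. \tag{26}$$

The right side is at most $3$. The first two terms on the left form a convex combination of $z$ and $1/\eta>3$. Hence $z\le3$, and so $1/\eta-z\ge1/(2\eta)$.

We next compare $\|w\|$ with $\|x\|$. Monotonicity of $p$ gives $\langle v,p(\beta v)\rangle\ge\langle v,p(0)\rangle\ge-1$. By (22), $\|p(\beta v)-x\|^2\le3(1-\beta)$. Also, by (24),

$$\big|\|w\|-\|p(\beta v)\|\big|\le\int_0^s|X_\beta(v_t,g_t)|\,dt\le2\eta s .$$

Therefore $\Delta\le\|x+u-w\|+\sqrt{3(1-\beta)}+2\eta s$. By Cauchy–Schwarz,

$$\Delta^2\le(1+7\eta)\Big(\|x+u-w\|^2+\frac{1-\beta}\eta+\eta s^2\Big).$$

So the left side of (26) is at least $z+\frac12(1-7\eta)\Delta^2-\frac12\eta s^2$.

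**Choosing the angle.** Put $Q'=Q-(1-7\eta)\Delta^2$. Since $\Delta^2\le\|u\|^2\le Q$, we have $0<Q'\le Q$. Substitute

$$z=\cos s\,\langle v,x+u\rangle+\sin s\,\langle g,x\rangle+\sin s\,\langle g,u\rangle$$

into (26). Using $1-\cos s\le s^2/2$, $s-\sin s\le s^3/6$ and $|\langle g,x\rangle|\le\eta$, we obtain

$$\sin s\,\langle g,u\rangle\le\tfrac12Q'+\tfrac12s^2(\vartheta+8\eta).$$

Choose $s^2=Q'/(\vartheta+8\eta)$, which is at most $\eta/8$. Then

$$\langle g,u\rangle_+^2\le\Big(\frac s{\sin s}\Big)^2(\vartheta+8\eta)Q'\le\vartheta(Q-\Delta^2)+C\eta Q. \qquad\square$$

## C Proof of Lemma 6

If $\delta\ge1$, then $b=0$ and $a^2\ge\nu t^2=\mu t^2$.

Otherwise let $\theta=1-\delta>0$. Values $\kappa\ge\delta$ give nonpositive terms in (2), so fix $0<\kappa<\min\{\nu,\delta\}$. Put $\kappa'=1-\theta/(1-\kappa)\in(0,1)$. Since $a\le b+(a-b)_+$, Cauchy–Schwarz gives $a^2\le b^2/(1-\kappa')+(a-b)_+^2/\kappa'$. Hence

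$$(a-b)_+^2\ge\kappa'\Big(a^2-\frac{b^2}{1-\kappa'}\Big)=\kappa\kappa't^2+\kappa'(\nu-\kappa)\Delta^2-\frac{\delta-\kappa}{\delta}\,2D\ge\kappa\kappa't^2-2D .$$

Taking the supremum over $\kappa$ proves the claim. $\square$

## D Proof of Lemma 7

We may assume $n\ge256$. With probability at least $1-e^{-cn}$, we have $\|y\|\le2\sigma_y\sqrt n$. Let $r=y-A\bar x$. Optimality and the homogeneity of $\Omega$ give

$$\lambda\Omega(\bar x)=\frac{\langle r,y-r\rangle}n\le\frac{\|r\|\|y\|}n\le2\sigma_y\,\delta\sqrt{R(\bar x)}. \tag{27}$$

Put $B=2\sigma_y\delta_0/\lambda$, and consider the unit vectors

$$w(x)=\frac{\big(\sigma,\ \Sigma^{1/2}(x_*-x)\big)}{\sqrt{R(x)}},\qquad T=\Big\{w(x):\ \Omega(x)\le B\sqrt{R(x)}\Big\}.$$

The ratio $\delta$ at $x$ equals $\|Gw(x)\|$, for a single $n\times(d+1)$ matrix $G$ with independent $\mathcal N(0,1/n)$ entries.

Split each $w\in T$ into its component along $w(0)$ and its orthogonal component. The latter is the projection of a vector $(0,-\Sigma^{1/2}x')$ with $\Omega(x')\le B$. Projection does not increase Gaussian width, so for $g\sim\mathcal N(0,I_{d+1}/n)$,

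$$\mathbb E\sup_{w\in T}\langle g,w\rangle\le\frac{1+B\,\mathbb E\,\Omega^*(a)}{\sqrt n}=\frac1{\sqrt n}+\frac{2\delta_0\lambda_0}\lambda\le\frac1{\sqrt n}+\frac12 .$$

Lemma 2 with $s=1/8$ gives $\inf_{w\in T}\|Gw\|\ge1/4$, with probability at least $1-e^{-cn}$.

If a minimizer had $\delta<\delta_0$, then (27) would put $w(\bar x)$ in $T$. This would force $\delta\ge1/4\ge\delta_0$, a contradiction. Finally, $F(\bar x)\le F(0)$ gives $\hat R(\bar x)\le4\sigma_y^2$, and so

$$\nu=\frac{\sigma^2\delta^2}{\hat R(\bar x)}\ge\frac{\sigma^2\delta_0^2}{4\sigma_y^2}. \qquad\square$$
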